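\documentclass[10pt,a4paper,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\epf}{\hspace*{\fill}$\Diamond$}

\begin{document}

\title{{\large Quasi-Polynomial Identification of a Sparse, Shallow and Nondegenerate NDS\\ with Quadratic Subsystems from One Actuator and One Sensor}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many samples are needed to identify a networked dynamic system (NDS) that is driven at one subsystem and measured at one subsystem. The subsystems are single-input single-output quadratic systems, without bilinear terms or algebraic constraints. The linear part of the NDS is uniformly stable, and only the output is noisy. The topology may be directed and cyclic, and neither the topology nor the subsystem dynamics are known. Suppose that orders, out-degrees and coefficients are bounded, and that each subsystem is at most $D$ links from the actuator and at most $D$ links from the sensor. Suppose also that an explicit nondegeneracy margin is at least $e^{-O(D)}$. This holds with high probability for uniformly nondegenerate subsystems and independent weights with bounded densities. It is proved that one small multi-sine experiment, with $\exp(O(D^3\log D))$ samples and arithmetic operations, then recovers the whole model to any fixed accuracy, up to a permutation of its canonical states. Sampling may be non-uniform and arbitrarily slow. For $n$ states and $D=O(\log n)$, this cost is quasi-polynomial in $n$. In contrast, every $m$-parameter family of uniformly bounded and stable linear NDSs needs $\exp(\Omega(m))$ samples under bounded inputs. An example shows that, at the same input amplitude, the quadratic class can require $\exp(\Omega(D^2/\log D))$ samples, which rules out a polynomial bound.
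\end{abstract}

\section{Introduction}

In many engineering and biological networks, only a few subsystems can be driven or measured, and everything else must be inferred through them. Whether this is feasible for a large networked dynamic system (NDS) depends on how the required amount of data grows with its size.

Zhou and Li \cite{ZL} studied interaction estimation for an NDS with quadratic-bilinear subsystems under multi-sine probing and slow sampling. They expressed the steady-state response through generalized transfer function matrices (TFMs), estimated values of these TFMs, and fitted the interaction parameters to them. Their example indicates that harmonics can improve accuracy. Their nonparametric estimate is approximate, because infinitely many TFMs contribute to one spectral line, and it needs uniform sampling. They left open which TFM values give an accurate parameter estimate at a low computational cost.

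Qualitative benefits of nonlinearity are known. Vanelli and Hendrickx \cite{VH} proved generic local identifiability for discrete-time networks with known topology and known node nonlinearities, when each source component is excited and each sink component is measured. Acyclic continuous-time networks with full excitation are treated in \cite{AVHM}, and quadratic models are fitted to three generalized TFMs in \cite{KGGA}. These results do not bound the sample size in terms of the network size. Finite-sample bounds exist for the Markov-like parameters of a bilinear system \cite{SJFD}. But recovering hidden states from such parameters may be very ill-conditioned. For linear systems with few inputs or outputs, exponential or super-polynomial lower bounds are proved in \cite{TP,SLM}.

In this paper we show that quadratic subsystems remove this exponential obstacle for sparse and shallow networks. Let $D$ bound the distances from the actuator to each subsystem and from each subsystem to the sensor. Assume bounded orders, out-degrees and coefficients, uniform stability, and a nondegeneracy margin $e^{-O(D)}$. Theorem \ref{th:main} then recovers all subsystems and interactions with $\exp(O(D^3\log D))$ samples and operations. Lemma \ref{le:random} shows that this margin is typical on every such topology. Theorem \ref{th:linear} shows that no uniformly bounded and stable linear family has a comparable bound, and Theorem \ref{th:lower} shows that quasi-polynomial cannot be improved to polynomial. To our knowledge, no sub-exponential bound was known for identifying cyclic nonlinear networks that are excited and measured at single subsystems.

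Several ingredients are classical. These are the series of Fliess \cite{Fliess}, Prony's method, fading memory \cite{BC}, and the separation of Volterra kernels by varying the input amplitude \cite{BTC}. Reconstruction that proceeds outwards from an accessible node was used for spin networks in \cite{BM}. It is also known that double Lie brackets with a quadratic drift produce new constant directions \cite{JK,AS}. Iterating those brackets, however, doubles the bracket length at each link. The new step here is a different recursion, which adds only $O(D)$ to the length at each link. It produces unwanted terms, and these are cancelled exactly by hidden states that are reconstructed in the same recursion.

Our model class is narrower than that of \cite{ZL}. It has no bilinear terms, feedthrough or algebraic constraints, and each subsystem has one input and one output. The results concern growth rates, and the constants are not claimed to be practical.

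Section II states the problem and the assumptions. Section III reconstructs the NDS from its Markov parameters. Section IV estimates these parameters from samples and gives the main theorem. Section V contains the lower bounds, and Section VI concludes. Proofs are collected in the appendix.

We write $\ii=\sqrt{-1}$. The symbol $\|\cdot\|_\infty$ denotes the maximum norm of a vector, the induced norm of a matrix, or the supremum norm of a signal. For a polynomial $\varphi$, $\|\varphi\|$ is the sum of the moduli of its coefficients. Vector fields are regarded as differential operators, with $\partial_\alpha=\partial/\partial x_\alpha$ and $[V,W]=VW-WV$. The positive constants $\cc_1,\cc_2,\ldots$, and those in $O(\cdot)$, depend only on the number $\beta$ of Assumption \ref{as:stable}, unless other quantities are said to be fixed.

\section{Problem Formulation and Preliminaries}

Consider an NDS whose $i$-th subsystem has real coefficients and is described by
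\begin{equation}
\dot x(i)=A(i)x(i)+Q_i\big(x(i),x(i)\big)+b(i)v(i),\qquad z(i)=c(i)^Tx(i).
\label{eq:sub}
\end{equation}
Here $v(i)$ and $z(i)$ are scalars, and $Q_i$ is a symmetric bilinear map. The subsystems may have different orders. They are connected by
\begin{equation}
v(i)=\sum_{j\ne i}\theta_{ij}z(j)+\delta_{i1}u,\qquad y=z(s),
\end{equation}
so that the actuator is at Subsystem $1$ and the sensor is at Subsystem $s$. Stacking the $n$ states gives
\begin{equation}
\dot x=Ax+Q(x,x)+Bu,\qquad y=Cx .
\label{eq:lump}
\end{equation}
Greek letters index scalar states, and $\alpha\in i$ means that $x_\alpha$ belongs to Subsystem $i$. The corresponding entries of $b(i)$ and $c(i)$ are $b_\alpha$ and $c_\alpha$. Hence $A_{\alpha\gamma}=\theta_{ij}b_\alpha c_\gamma$ for $\alpha\in i$, $\gamma\in j$ and $i\ne j$.

The NDS is at rest for $t\le0$. Its output is sampled at prescribed instants $0\le t_1<\cdots<t_{N_d}$, about which we assume only that $t_{l+1}-t_l\ge T>0$. The measurement $\tilde y_l$ is $y(t_l)$ plus noise. The noise terms are uncorrelated, have zero mean and variance at most $\sigma^2$, and are independent of the probing signal.

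There is a link from $j$ to $i$ when $\theta_{ij}\ne0$. The \emph{level} $\ell(i)$ is the directed distance from $1$ to $i$, and $d(i)$ is the directed distance from $i$ to $s$. A state inherits both numbers from its subsystem.

\begin{Assumption}\label{as:graph}
There are integers $D,\Delta\ge2$ such that $\ell(i)\le D$ and $d(i)\le D$ for every $i$, and each subsystem together with its out-neighbors has at most $\Delta$ states.
\end{Assumption}

It follows that there are at most $\Delta^D$ subsystems, and that $n\le\Delta^{D+1}$.

Input-output data determine a model at best up to a change of coordinates, so we fix coordinates in each subsystem. Let $\lambda_\alpha$ and $e_\alpha$, $\alpha\in i$, be the eigenvalues and eigenvectors of the linear map $Q_i(b(i),\cdot)$. Put $g_i=c(i)^Tb(i)$. Subsystem $i$ is called \emph{nondegenerate} if the following conditions hold.
\begin{itemize}
\item The $\lambda_\alpha$ are distinct and nonzero, $g_i\ne0$, and $b(i)$ has a nonzero component along each $e_\alpha$.
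\item The numbers $c(i)^Te_\alpha$ and $c(i)^TQ_i(e_\alpha,e_\alpha)$ are nonzero. We scale $e_\alpha$, in the only possible way, to make them equal.
\item The matrix $G(i)$ with entries $G_{\alpha\gamma}=c(i)^TQ_i\big(e_\alpha,Q_i(e_\alpha,e_\gamma)\big)/c(i)^Te_\alpha$ is invertible.
\end{itemize}
Coordinates in the basis $e_\alpha$ are called \emph{canonical}, and they are used from now on. They may be complex, and they are unique up to their order.

Every first-order subsystem with nonzero $Q_i$, $b(i)$ and $c(i)$ is nondegenerate. An example is the logistic node $\dot x=-ax+x^2+v$, $z=x$. In any order, the conditions hold near the subsystem with $Q_i(x,x)=(x_\alpha^2)_\alpha$, $c_\alpha=1$ and distinct positive $b_\alpha$. The degenerate coefficients form a constructible set that misses an open set, so they lie in a proper algebraic subset. Hence almost every subsystem is nondegenerate.

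\begin{Assumption}\label{as:stable}
There is an integer $\beta\ge2$ such that each component $\varphi$ of $Ax+Q(x,x)$ has $\|\varphi\|\le\beta$, and $\|b(i)\|_\infty$, $\|c(i)\|_1$ and $\sum_j|\theta_{ij}|$ are at most $\beta$. Moreover, $\|e^{At}\|_\infty\le\beta e^{-t/\beta}$ for $t\ge0$.
\end{Assumption}

Define the gains along shortest paths by $p_1=r_s=1$ and
\begin{equation}
p_i=\sum_{\ell(j)=\ell(i)-1}\theta_{ij}g_jp_j,\qquad r_i=\sum_{d(j)=d(i)-1}r_jg_j\theta_{ji}.
\label{eq:gain}
\end{equation}
For $\alpha\in i$, put $\pi_\alpha=p_i\lambda_\alpha$. The states of Subsystem $1$ form a \emph{family}. For each $j$, so do the states of those out-neighbors of $j$ that have level $\ell(j)+1$. A family has at most $\Delta$ members.

\begin{Assumption}\label{as:margin}
All subsystems are nondegenerate. There is a margin $\mu\in(0,1/2]$ such that $|b_\alpha|$, $|c_\alpha|$, $|r_i|$, $1/\|G(i)^{-1}\|_\infty$ and the nonzero $|\theta_{ij}|$ are at least $\mu$. Also, $|\pi_\alpha-\pi_\gamma|\ge\mu$ for distinct states in one family.
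\end{Assumption}

Only $D$, $\Delta$, $\beta$ and $\mu$ are known to the estimator. No conditioning of an $n$-dimensional Gramian or Hankel matrix is assumed. The next lemma shows that the margin is typically exponentially small only in the depth.

\begin{Lemma}\label{le:random}
Fix a topology satisfying Assumption \ref{as:graph}, and let $\kappa,\delta\in(0,1)$. Fix nondegenerate subsystems in each of which $|b_\alpha|$, $|c_\alpha|$, $|g_i|$, $|\lambda_\alpha|$, $|\lambda_\alpha-\lambda_\gamma|$ for $\alpha\ne\gamma$, and $1/\|G(i)^{-1}\|_\infty$ are at least $\kappa$. Let the link weights be independent, with densities at most $1/\kappa$. Then, with probability at least $1-\delta$, Assumption \ref{as:margin} holds with
\[
\mu=\frac{\delta^2\kappa^{2D+1}}{9\cdot8^D\Delta^{2D+4}} .
\]
\end{Lemma}

We also need a standard Volterra expansion, with constants that do not depend on $n$. Put $\chi=16\beta^6$ and $\bar u=1/(4\chi)$. For a signal on $(-\infty,0]$, let $\|u\|_*=\sup_{\tau\le0}e^{\tau/(2\beta)}|u(\tau)|$.

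\begin{Lemma}\label{le:volterra}
Under Assumption \ref{as:stable}, there are symmetric $k$-linear forms $\cY_k$ on bounded complex signals on $(-\infty,0]$ such that
\begin{equation}
|\cY_k(u_1,\ldots,u_k)|\le\chi^k\|u_1\|_*\|u_2\|_\infty\cdots\|u_k\|_\infty .
\label{eq:vb}
\end{equation}
If $\|u\|_\infty\le\bar u$, then $\|x\|_\infty\le1/3$ and $y(t)=\sum_{k\ge1}\cY_k(u^t,\ldots,u^t)$, where $u^t(\tau)=u(t+\tau)$.
\end{Lemma}

The $k$-th generalized TFM is $H_k(\ii\nu_1,\ldots,\ii\nu_k)=\cY_k(e^{\ii\nu_1\tau},\ldots,e^{\ii\nu_k\tau})$. It is the average of the corresponding TFM of \cite{ZL} over the permutations of its arguments.

\section{Level-by-Level Decomposition of the NDS}

Let $f_0$ and $f_1$ be the vector fields $Ax+Q(x,x)$ and $B$. For a word $w=w_1\cdots w_k$ in the letters $0$ and $1$, and a polynomial $\varphi$ in the states, put
\[
\langle\varphi,w\rangle=(f_{w_1}\cdots f_{w_k}\varphi)(0).
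\]
The function $w\mapsto\langle\varphi,w\rangle$ is the \emph{series} of $\varphi$. Its value at the empty word is $\varphi(0)$. The numbers $\langle y,w\rangle$ are the \emph{Markov parameters} of the NDS. By the definition and the Leibniz rule,
\begin{equation}
\langle f_a\varphi,w\rangle=\langle\varphi,wa\rangle,\qquad
\langle\varphi\psi,w\rangle=\sum_S\langle\varphi,w_S\rangle\langle\psi,w_{S^c}\rangle ,
\label{eq:shuffle}
\end{equation}
where $S$ runs over the sets of positions in $w$, and $w_S$ is the corresponding subword. Thus differentiation along $f_0$ or $f_1$, multiplication, and evaluation at the origin can all be performed on series without knowing the model. We use these operations to construct each operator $\partial_\alpha$ and the series of each hidden state $x_\alpha$.

Define $X_0=f_1$, $X_{k+1}=[X_k,f_0]$ and $y_k=f_0^ky$.

\begin{Lemma}\label{le:front}
(a) The components of $X_k$ in Subsystem $i$ vanish for $k<\ell(i)$, and form the vector $p_ib(i)$ for $k=\ell(i)$. For $k=\ell(i)+1$, they form $2p_iQ_i(b(i),x(i))$ plus a function of the states of level below $\ell(i)$.

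(b) Let $\alpha\in i$ and $d=d(i)$. Then $\partial_\alpha y_k=0$ for $k<d$, and $\partial_\alpha y_d=r_ic_\alpha$. Moreover, $\partial_\alpha y_{d+1}$ equals $2r_ic(i)^TQ_i(e_\alpha,x(i))$ plus an affine function of the states $x_\gamma$ with $d(\gamma)<d$. For every $k$, $(\partial_\alpha y_k)(0)=[CA^k]_\alpha$.
\end{Lemma}

The reconstruction treats the levels $\ell=0,\ldots,D$ in turn. Suppose that $\partial_\gamma$ and the series of $x_\gamma$ are available for all levels below $\ell$. Then we can form
\begin{equation}
\Pi V=V-\sum_{\ell(\gamma)<\ell}(Vx_\gamma)\,\partial_\gamma ,
\label{eq:pi}
\end{equation}
which deletes the components of a vector field $V$ at those levels. Level $\ell$ is obtained in five steps.

\begin{enumerate}
\item \emph{Enter a family.} If $\ell=0$, put $V_0=f_1$. Otherwise, perform Steps 1--4 for each state $\gamma$ of level $\ell-1$, with $V_0=\Pi[\partial_\gamma,f_0]$. In both cases $V_0=\sum_{\alpha\in F}v_\alpha\partial_\alpha$ for a possibly empty family $F$. Here $v_\alpha$ is $b_\alpha$ or $A_{\alpha\gamma}$, so $|v_\alpha|\ge\mu^3$. For $t=0,\ldots,2\Delta-2$, put
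\begin{equation}
V_{t+1}=\tfrac12\,\Pi[V_t,X_{\ell+1}].
\label{eq:rec}
\end{equation}
Lemma \ref{le:front}(a) and $Q_i(b(i),e_\alpha)=\lambda_\alpha e_\alpha$ give $V_t=\sum_{\alpha\in F}v_\alpha\pi_\alpha^t\partial_\alpha$.

\item \emph{Separate its members.} Form the vectors
\begin{equation}
m_t=\big((V_ty_k)(0)\big)_{k=0}^D=\sum_{\alpha\in F}\pi_\alpha^t\,\eta_\alpha,\qquad \eta_\alpha=v_\alpha\big([CA^k]_\alpha\big)_{k=0}^D .
\label{eq:mom}
\end{equation}
By Lemma \ref{le:front}(b), the first nonzero entry of $\eta_\alpha$ has modulus at least $\mu^5$. Prony's method gives $|F|$ and the $\pi_\alpha$. Let $\sum_tl_{\alpha t}z^t$ be the Lagrange polynomial that is $1$ at $\pi_\alpha$ and $0$ at the other points. Then $E_\alpha=\sum_tl_{\alpha t}V_t$ equals $v_\alpha\partial_\alpha$.

\item \emph{Normalize.} The least $k$ with $(E_\alpha y_k)(0)\ne0$ is $d=d(\alpha)$. The canonical scaling gives $\partial_\alpha^2y_{d+1}=2r_ic_\alpha$. Therefore
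\[
v_\alpha=\frac{(E_\alpha^2y_{d+1})(0)}{2(E_\alpha y_d)(0)},\qquad\partial_\alpha=E_\alpha/v_\alpha .
\]

\item \emph{Extract the states.} The function $\partial_\alpha y_{d+1}$ is affine, and each quadratic term of $f_0$ involves only one subsystem. Hence
\begin{equation}
\partial_\alpha f_0\partial_\alpha y_{d+1}=\text{constant}+4r_ic_\alpha\sum_{\gamma\in i}G_{\alpha\gamma}x_\gamma .
\end{equation}
Subtract the value at the origin and divide by $4(\partial_\alpha y_d)(0)$. This gives the series of $\xi_\alpha=\sum_{\gamma\in i}G_{\alpha\gamma}x_\gamma$.

\item \emph{Remove repetitions.} Every state of level $\ell$ has now been found, possibly several times. Let $G$ be the block diagonal matrix formed from the $G(i)$ of this level, so that $(\partial_\gamma\xi_\alpha)(0)=G_{\alpha\gamma}$. Two copies of one $\partial_\gamma$ agree on every $\xi_\alpha$. Operators of different states differ by at least $\mu$ on some $\xi_\alpha$, since $\|G^{-1}\|_\infty\le1/\mu$. Keep one copy of each pair $(\partial_\alpha,\xi_\alpha)$. The states of level $\ell$ are the entries of $G^{-1}\xi$.
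\end{enumerate}

After the last level, the model is read from
\begin{equation}
A_{\alpha\gamma}=(\partial_\gamma f_0x_\alpha)(0),\quad
Q_{\alpha\gamma\gamma'}=\tfrac12(\partial_\gamma\partial_{\gamma'}f_0x_\alpha)(0),\quad
[B]_\alpha=(f_1x_\alpha)(0),\quad [C]_\alpha=(\partial_\alpha y)(0).
\label{eq:read}
\end{equation}

The bracket in (\ref{eq:rec}) pairs one long expression with the short field $X_{\ell+1}$, and each Prony problem has at most $\Delta$ points. For these two reasons, the procedure tolerates errors that are not exponentially small in $n$.

\begin{Theorem}\label{th:det}
Let Assumptions \ref{as:graph}--\ref{as:margin} hold, and let $\varepsilon\in(0,1)$. There are constants $\cc_1$ and $\cc_2$ with the following property. Put
\[
L=\lceil\cc_1\Delta^2D^3\rceil,\qquad\Lambda=(\Delta D)^D/\mu .
\]
Suppose that each Markov parameter with $|w|\le L$ is known within $\varepsilon\Lambda^{-\cc_2\Delta^2D^2}$. Then the above procedure, with its zero tests replaced by thresholds, finds $n$. It also finds every entry of $(A,Q,B,C)$ within $\varepsilon$, up to a permutation of the states. The number of arithmetic operations is polynomial in $2^L$ and $\log(\Lambda/\varepsilon)$.
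\end{Theorem}

\section{Nonparametric and Parametric Estimation with a Modulated Multi-sine}

Markov parameters describe short-time behavior, while the samples may be arbitrarily far apart. The generalized TFMs connect the two.

Let $\nu_1,\ldots,\nu_{N_f}$ be real nominal frequencies, not necessarily distinct, and put $\nu_0=0$. Let $P$ be a positive integer. Draw $\omega_0,\ldots,\omega_{N_f}$ independently, with $\omega_j-\nu_j$ having the symmetric triangular density on $[-2^{-P},2^{-P}]$. For $t\ge0$, apply
\begin{equation}
u(t)=\frac{\bar u}{N_f}\cos(\omega_0t)\sum_{j=1}^{N_f}\cos(\omega_jt).
\label{eq:probe}
\end{equation}
This is a sum of $2N_f$ sinusoids, so it is generated by an autonomous linear system, as in \cite{ZL}. The slow factor $\cos(\omega_0t)$ sweeps the amplitude, which separates the TFMs that share a spectral line. The random offsets control aliasing for any prescribed sampling instants.

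Let $\tau_{mk}$ be the coefficient of $z^k$ in the Chebyshev polynomial $\mathcal T_m(z)$, and put $W_k(\phi)=2\sum_{m=1}^P\tau_{mk}\cos(m\phi)$. For a set $I=\{j_1,\ldots,j_k\}$ of $k\ge1$ indices from $\{1,\ldots,N_f\}$, define
\begin{equation}
\widehat H_I=\frac{(2N_f/\bar u)^k}{k!\,N_d}\sum_{l=1}^{N_d}\tilde y_l\,W_k(\omega_0t_l)\,e^{-\ii(\omega_{j_1}+\cdots+\omega_{j_k})t_l}.
\label{eq:est}
\end{equation}

\begin{Theorem}\label{th:np}
Let Assumption \ref{as:stable} hold, and let $N_d\ge8^P(1+\sigma^2+1/T)$. Then
\[
\Big(\E\big|\widehat H_I-H_k(\ii\nu_{j_1},\ldots,\ii\nu_{j_k})\big|^2\Big)^{1/2}\le\cc_3\,(8N_f/\bar u)^k\,(2/3)^P ,
\]
where the expectation is over the frequencies and the noise.
\end{Theorem}

The bound includes the transient and the bias from all other TFMs. The next lemma specifies which TFM values are needed.

\begin{Lemma}\label{le:markov}
Let Assumption \ref{as:stable} hold, and let $L\ge2$ and $M\ge\cc_4L\log L$ be integers. Put $J=\beta M$ and $R=32\beta^3LM^3$. Each Markov parameter with $|w|\le L$ lies within $2^{-M/2}$ of a linear combination of the values
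\[
H_k(\ii n_1/J,\ldots,\ii n_k/J),\qquad k\le L,\quad n_j\in\mathbb Z,\quad|n_j|\le R .
\]
The coefficients are explicit and independent of the NDS, and their moduli sum to at most $4^M$.
\end{Lemma}

The complete estimator therefore has two stages.
\begin{itemize}
\item Nonparametric stage. Use (\ref{eq:probe}) with each nominal frequency $j/J$, $|j|\le R$, listed $L$ times. Estimate the TFM values of Lemma \ref{le:markov} by (\ref{eq:est}), and combine them into Markov parameters.
\item Parametric stage. Apply the procedure of Section III.
\end{itemize}

\begin{Theorem}\label{th:main}
Let $\varepsilon,\delta\in(0,1/2)$, and put
\[
\Phi=\Delta^2D^2\Big(D\log(\Delta D)+\log\frac1\mu\Big)+\log\frac1{\varepsilon\delta}.
\]
The integers $L$, $M$ and $P$ can be chosen from $D,\Delta,\beta,\mu,\varepsilon,\delta$ alone so that the following holds. The probing signal has amplitude at most $\bar u$ and contains $O(\Phi^5)$ sinusoids. For every NDS satisfying Assumptions \ref{as:graph}--\ref{as:margin}, and all prescribed sampling instants with gaps at least $T$ and
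\[
N_d\ge(1+\sigma^2+1/T)\,e^{\cc_5\Phi},
\]
the estimator succeeds with probability at least $1-\delta$. That is, it finds $n$, and it finds every entry of $(A,Q,B,C)$ in canonical coordinates within $\varepsilon$, up to a permutation of the states. It uses at most $N_de^{\cc_5\Phi}$ arithmetic operations and evaluations of elementary functions.
\end{Theorem}

\begin{Corollary}\label{co:main}
(a) Suppose in addition that the subsystem models are known, and that the diagonal entries of $A$ are pairwise more than $2\varepsilon$ apart. When the estimator succeeds, it gives every $\theta_{ij}$ within $\varepsilon/\mu^2$, and it gives the exact topology if $\varepsilon<\mu^3/2$.

(b) Fix $\Delta,\beta,\kappa,\delta,\sigma,T$. Consider topologies with $D=O(\log n)$, and subsystems and weights as in Lemma \ref{le:random}, such that Assumption \ref{as:stable} holds almost surely. Then
\[
\exp\big(O(\log^3n\,\log\log n)\big)\,\varepsilon^{-O(1)}
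\]
samples and operations suffice for success with probability at least $1-2\delta$.
\end{Corollary}

In part (a), the known diagonal entries determine the permutation, and $\theta_{ij}=A_{\alpha\gamma}/(b_\alpha c_\gamma)$. Part (b) follows by inserting the margin of Lemma \ref{le:random} into $\Phi$. For logistic nodes, $A_{ij}=\theta_{ij}$ for $i\ne j$ and $A_{ii}=-a_i$. The weighted graph is then recovered up to relabeling, even when the $a_i$ are unknown or all equal.

\section{Lower Bounds and an Example}

In this section the noise terms are independent and Gaussian, with variance $\sigma^2$. The input and the sampling instants are arbitrary, and may depend on earlier measurements. An estimator has \emph{accuracy} $\varepsilon$ on a parameter set if, at each point of the set, its error in the maximum norm is less than $\varepsilon$ with probability at least $3/4$.

The first bound is in the spirit of \cite{TP,SLM}. We state it in a form that covers every topology and every parametrization, including identifiable ones.

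\begin{Theorem}\label{th:linear}
Let $Q=0$, and let real matrices $(A,B,C)$ depend continuously on a parameter in an $m$-dimensional cube of side $2\varepsilon$, with $m\ge2$. Suppose that throughout the cube $\|A\|_\infty$, $\|B\|_\infty$ and $\|C^T\|_1$ are at most $\beta$, and $\|e^{At}\|_\infty\le\beta e^{-t/\beta}$. With inputs $|u|\le1$, accuracy $\varepsilon$ requires $N_d\ge\cc_6\sigma^2e^{\cc_6m}$.
\end{Theorem}

When the number of unknown weights is proportional to $n$, a linear NDS therefore needs exponentially many samples, however shallow it is.

The following example shows that some super-polynomial growth remains for quadratic subsystems. All nodes are logistic, with known $a_i\in[3/4,1]$. For an integer $q$, connect three parts in series.
\begin{itemize}
\item A chain of $q$ nodes starts at the actuator and feeds the root of the next part. These links have weight $1/8$.
\item A complete binary tree of depth $q$ is directed away from its root. The two links leaving a node have weights $1/8$ and $1/4$.
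\item A complete binary tree of depth $q$ is directed towards its root, which carries the sensor. Its links have weight $1/4$.
\end{itemize}
Each leaf of the first tree feeds its own leaf of the second tree. Only these $2^q$ weights are unknown, and they lie in $[1/8,1/4]$.

Here $\|I+A\|_\infty\le3/4$, all weights are positive, and the gains of two siblings differ by one eighth of the gain of their parent. Hence Assumptions \ref{as:graph}--\ref{as:margin} hold throughout the parameter cube, with $D=3q+1$, $\Delta=3$, $\beta=4$ and $\mu=8^{-D}$.

\begin{Theorem}\label{th:lower}
For this example with $q$ sufficiently large, and inputs $|u|\le\bar u$, accuracy $1/16$ requires
\[
N_d\ge\sigma^2\exp\big(\cc_7D^2/\log D\big).
\]
\end{Theorem}

Since $n$ is of order $2^q$, this bound is $\sigma^2n^{\Omega(\log n/\log\log n)}$. If the $a_i$ are equally spaced in $[3/4,1]$, Corollary \ref{co:main}(a) applies to the same example. For fixed $\sigma$ and $T$, it gives $\exp(O(D^3\log D))$ samples.

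\section{Conclusions}

For a sparse, uniformly stable and nondegenerate NDS with quadratic subsystems, the cost of identification from one actuator and one sensor has been bounded in terms of its depth. For logarithmic depth and a typical margin, a quasi-polynomial number of slow, non-uniform samples is sufficient, and a polynomial number is not. The corresponding linear problem needs exponentially many samples.

The exponents $D^3\log D$ and $D^2/\log D$ do not match, and the true one is open. Extensions to bilinear terms, descriptor subsystems and process noise are also open.

\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix. Proofs of the Technical Results}

\pf{Lemma \ref{le:random}}
If $\theta$ has density at most $1/\kappa$, then for complex $a\ne0$ and $b$,
\[
\E|a\theta+b|^{-1/2}\le|a|^{-1/2}\kappa^{-1}\int_{-\kappa/2}^{\kappa/2}|t|^{-1/2}dt=\big(8/(\kappa|a|)\big)^{1/2}.
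\]
Let $j$ be an in-neighbor of $i$ of level $\ell(i)-1$. By (\ref{eq:gain}), $p_i$ is affine in $\theta_{ij}$ with slope $g_jp_j$. No other $p_k$ of level at most $\ell(i)$ involves $\theta_{ij}$. Conditioning on the other weights and using induction gives $\E|p_i|^{-1/2}\le(8/\kappa^2)^{\ell(i)/2}$. In the same way, $\E|r_i|^{-1/2}\le(8/\kappa^2)^{d(i)/2}$.

Let $\alpha\in i$ and $\gamma\in k$ be distinct members of one family. If $i=k$, then $|\pi_\alpha-\pi_\gamma|\ge\kappa|p_i|$. Otherwise the family is that of some $j$, and $\pi_\alpha-\pi_\gamma$ is affine in $\theta_{ij}$ with slope $\lambda_\alpha g_jp_j$. Thus each random quantity $Z$ in Assumption \ref{as:margin} has $\E|Z|^{-1/2}\le\kappa^{-1/2}(8/\kappa^2)^{D/2}$. There are at most $3\Delta^{D+2}$ such quantities. By Markov's inequality, the probability that one has modulus below $\mu$ is at most $3\Delta^{D+2}(\mu/\kappa)^{1/2}(8/\kappa^2)^{D/2}=\delta$. The remaining conditions hold because $\mu\le\kappa$. \epf

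\pf{Lemma \ref{le:volterra}}
Let $\mathcal K$ be causal convolution with $e^{At}$. Its norm is at most $2\beta^2$ for both $\|\cdot\|_\infty$ and $\|\cdot\|_*$. Also, $\|Q(g,g')\|_*\le\beta\|g\|_*\|g'\|_\infty$, and the same holds with supremum norms. Put
\[
x^{(1)}=\mathcal KBu,\qquad x^{(k)}=\mathcal K\sum_{l=1}^{k-1}Q(x^{(l)},x^{(k-l)}).
\]
Then $x^{(k)}$ is a sum over at most $4^{k-1}$ ordered binary trees. Each term contains $\mathcal K$ exactly $2k-1$ times, $Q$ exactly $k-1$ times, and $B$ exactly $k$ times. Place $u_1,\ldots,u_k$ at the leaves, average over their orders, apply $C$, and evaluate at time $0$. This defines $\cY_k$, and (\ref{eq:vb}) follows from $4^{k-1}(2\beta^2)^{2k-1}\beta^{2k}\le\chi^k$. Likewise, $\|x^{(k)}\|_\infty\le4^{-k}$ when $\|u\|_\infty\le\bar u$. So $\sum_kx^{(k)}$ converges uniformly and solves (\ref{eq:lump}). \epf

\pf{Lemma \ref{le:front}}
(a) As vectors of polynomials,
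\[
X_{k+1}=AX_k+2Q(x,X_k)-f_0X_k ,
\]
where $f_0$ acts on each component. If $A_{\alpha\gamma}\ne0$, then $\ell(\gamma)\ge\ell(\alpha)-1$. We use induction on $k$, the case $k=0$ being clear. In a subsystem with $\ell(i)>k+1$, all three terms vanish. If $\ell(i)=k+1$, only the first survives, and it equals $p_ib(i)$ by (\ref{eq:gain}). If $\ell(i)=k$, the second term is $2p_iQ_i(b(i),x(i))$ and the third is zero. The first then involves only components of $X_k$ at levels $k$ and $k-1$. The former are constant, and the latter depend only on states of level at most $k-1$.

(b) For $\alpha\in i$,
\[
\partial_\alpha y_{k+1}=f_0\partial_\alpha y_k+\sum_\gamma A_{\gamma\alpha}\partial_\gamma y_k+2\sum_{\gamma\in i}[Q_i(e_\alpha,x(i))]_\gamma\,\partial_\gamma y_k .
\]
If $A_{\gamma\alpha}\ne0$, then $d(\gamma)\ge d(\alpha)-1$. We again use induction on $k$. If $d(i)>k+1$, all terms vanish. If $d(i)=k+1$, only the second survives, and it equals $r_ic_\alpha$ by (\ref{eq:gain}). If $d(i)=k$, the first term vanishes and the third is $2r_ic(i)^TQ_i(e_\alpha,x(i))$. In the second, the summands with $d(\gamma)=k$ are constant. Those with $d(\gamma)=k-1$ are affine in states at distance at most $k-1$ from the sensor. Evaluating the recursion at the origin gives the last assertion. \epf

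\pf{Theorem \ref{th:det}}
Section III shows that the procedure is correct on exact data. It remains to bound word lengths and errors. Note that $n$, $|\pi_\alpha|$, $|v_\alpha|$ and $\|\eta_\alpha\|_\infty$ are at most $\Lambda^{O(1)}$. For a polynomial $\varphi$ of degree $m$, $f_a\varphi$ has degree at most $m+1$, and $\|f_a\varphi\|\le\beta m\|\varphi\|$. Hence
\begin{equation}
\|f_{w_1}\cdots f_{w_k}x_\alpha\|\le\beta^kk!,\qquad\|f_{w_1}\cdots f_{w_k}y\|\le\beta^{k+1}k! .
\label{eq:growth}
\end{equation}

\emph{1) Norms.} Consider all complex functions on words, with the shifts $f_0,f_1$ and the product defined by (\ref{eq:shuffle}). The data are extended by zero to words longer than $L$. Put
\[
|\varphi|_k=\sum_{|w|\le k}\frac{|\langle\varphi,w\rangle|}{(4\beta)^{|w|}\,|w|!}.
\]
From (\ref{eq:shuffle}), $|\varphi\psi|_k\le|\varphi|_k|\psi|_k$ and $|f_a\varphi|_{k-1}\le4\beta k|\varphi|_k$. From (\ref{eq:growth}), $|x_\alpha|_k\le\sum_{m\ge1}2^{-m}=1$. Therefore $|\varphi|_k\le\|\varphi\|$ for every polynomial $\varphi$.

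Each operator of the procedure is built from shifts and multiplications by series, so it acts on all functions on words. Give a shift order $1$ and a multiplication order $0$. Orders add under composition, and a sum has the largest order of its terms. For an operator $U$ of order $o$, let $\|U\|_R$ be the least constant such that
\[
|U\varphi|_{k-o}\le\|U\|_R\,|\varphi|_k\qquad\text{for all }\varphi\text{ and }o\le k\le R .
\]
This seminorm satisfies $\|UU'\|_R\le\|U\|_R\|U'\|_R$ and $\|\psi U\|_R\le|\psi|_R\|U\|_R$. In this proof, $R$ is called the range.

\emph{2) Size of the exact objects.} The operator $X_{\ell+1}$ has order $\ell+2$, and $\|X_{\ell+1}\|_L\le(8\beta L)^{D+2}=\Lambda^{O(1)}$. By (\ref{eq:pi}) and (\ref{eq:rec}), each level increases the largest order by at most $2\Delta(D+2)$. All orders are thus $O(\Delta D^2)$, with a constant independent of $\cc_1$.

Let $K_\ell\ge1$ bound $\|\partial_\alpha\|_L$ for the levels up to $\ell$, with $K_{-1}=1$. With exact data, the coefficients in (\ref{eq:pi}) are the series of the polynomials $\partial_{\gamma'}f_0x_\gamma$ or $V_t(X_{\ell+1}x_\gamma)$. On polynomials, $V_t$ acts as a constant vector field with entries at most $\Lambda^{O(\Delta)}$. By (\ref{eq:growth}), these coefficients have norm at most $\Lambda^{O(\Delta)}$. In particular, their bound does not involve $K_{\ell-1}$. Hence $\|V_0\|_L\le\Lambda^{O(1)}K_{\ell-1}$ and
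\[
\|V_{t+1}\|_L\le\Lambda^{O(1)}\|V_t\|_L+\Lambda^{O(\Delta)}K_{\ell-1}.
\]
The Lagrange coefficients are at most $\Lambda^{O(\Delta)}$, so we may take $K_\ell=\Lambda^{O(\Delta)}K_{\ell-1}$. Every exact operator, series and scalar of the procedure therefore has norm at most a number $K=\Lambda^{O(\Delta D)}$, which we take to be at least $\Lambda^{\Delta}$.

\emph{3) The Prony step.} Let $k=|F|$, and suppose that the $m_t$ are known within $\epsilon$. For $0\le t\le\Delta$, stack $m_t,\ldots,m_{t+\Delta-1}$ into a vector $\mathbf m_t$. Then $\mathbf m_t=\sum_\alpha\pi_\alpha^t\mathbf w_\alpha$, where $\mathbf w_\alpha$ stacks $\pi_\alpha^j\eta_\alpha$ for $0\le j<\Delta$. Combining the blocks of $\sum_\gamma a_\gamma\mathbf w_\gamma$ with the coefficients $l_{\alpha j}$ gives $a_\alpha\eta_\alpha$. The same coefficients invert the Vandermonde matrix of the $\pi_\alpha$. So the singular values of $[\mathbf m_0\ \cdots\ \mathbf m_{k-1}]$ lie between $\Lambda^{-O(\Delta)}$ and $\Lambda^{O(\Delta)}$.

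The next vector $\mathbf m_k$ depends linearly on these columns, through the coefficients of $\prod_\alpha(z-\pi_\alpha)$. Let $\epsilon$ be below a sufficiently small $\Lambda^{-O(\Delta)}$. Then $k$ is the first $t$ at which the least squares residual of $\mathbf m_t$ on its predecessors is below a threshold $\Lambda^{-O(\Delta)}$. Least squares gives the coefficients of the polynomial within $\Lambda^{O(\Delta)}\epsilon$.

On a circle of radius $\rho\le\mu/2$ about $\pi_\alpha$, the exact polynomial has modulus at least $\rho(\mu/2)^\Delta$. By Rouch\'e's theorem, its roots move by at most $\Lambda^{O(\Delta)}\epsilon$. A bound of the same form follows for the Lagrange coefficients. Computing the roots to this accuracy takes a number of operations polynomial in $\Delta$ and $\log(\Lambda/\epsilon)$ \cite{Pan}.

\emph{4) Error propagation.} The procedure consists of the following elementary operations:
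\begin{itemize}
\item a product of two objects, which includes composing two operators and applying an operator to a series;
\item a sum of at most $n+2\Delta$ terms, or evaluation at the empty word;
\item inversion of $G$, or of a scalar of modulus at least $\mu^5$;
\item the Prony step.
\end{itemize}
Suppose that the arguments of one operation have errors at most $\epsilon$ in range $R$, with $\epsilon$ below a sufficiently small $K^{-O(1)}$. By Parts 1--3, its result has error at most $K^{O(1)}\epsilon$. The range decreases only when an operator is applied to a series, and then by $O(\Delta D^2)$. The tests in Steps 3 and 5 distinguish zero from a modulus at least $\mu^5$. With threshold $\mu^5/2$ they give the exact answers. Thus the perturbed and exact runs can be matched operation by operation.

Initially, the series $y_0,\ldots,y_{D+1}$ have errors at most $\Lambda^{O(1)}$ times the data error, in range $L-D-1$. The $X_k$ have no error. Within one level, every chain of dependent operations has length $O(\Delta)$. Over all levels and (\ref{eq:read}), it has length $O(\Delta D)$. The total loss of range is $O(\Delta^2D^3)$, which fixes $\cc_1$. The total amplification is $K^{O(\Delta D)}=\Lambda^{O(\Delta^2D^2)}$. A large $\cc_2$ now ensures both the smallness conditions and the final accuracy.

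Only words of length at most $L$ affect the result. The objects can therefore be stored as vectors and matrices of dimension below $2^{L+1}$. Their number is polynomial in $n$, $\Delta$ and $D$, and hence in $2^L$. This gives the operation count. \epf

\pf{Theorem \ref{th:np}}
For $|z|\le2$ and real $\phi=(\phi_1,\ldots,\phi_{N_f})$, define
\[
u_{z,\phi}(\tau)=\frac{z\bar u}{N_f}\sum_{j=1}^{N_f}\cos(\nu_j\tau+\phi_j),\qquad
F(z,\phi)=\sum_{m\ge1}\cY_m(u_{z,\phi},\ldots,u_{z,\phi}).
\]
By (\ref{eq:vb}), $F$ is analytic in $z$ and $|F|\le1$. Expanding the cosines into exponentials shows that the Fourier coefficients of $F(\cos\phi_0,\phi)$ have moduli summing to at most $\sum_m(\chi\bar u)^m\le1$.

\emph{1) Bias.} Let $g(z)$ be the Fourier coefficient of $\exp(\ii\sum_{j\in I}\phi_j)$ in $F(z,\cdot)$. The indices in $I$ are distinct, so the coefficient of $z^k$ in $g$ is
\begin{equation}
k!\,\big(\bar u/(2N_f)\big)^kH_k(\ii\nu_{j_1},\ldots,\ii\nu_{j_k}).
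\label{eq:target}
\end{equation}
Write $g=\sum_m\hat g_m\mathcal T_m$. Since $|g|\le1$ on the Bernstein ellipse of parameter $2$, we have $|\hat g_m|\le2^{1-m}$ \cite[Theorem 8.1]{Tref}. On $|z|=1/4$, $|\mathcal T_m(z)|\le(|z|+\sqrt{1+|z|^2})^m\le(4/3)^m$. Cauchy's estimate gives $|\tau_{mk}|\le4^k(4/3)^m$, and (\ref{eq:target}) equals $\sum_{m\ge1}\tau_{mk}\hat g_m$. Put
\[
\Psi(\phi_0,\phi)=F(\cos\phi_0,\phi)\,W_k(\phi_0)\,e^{-\ii\sum_{j\in I}\phi_j}.
\]
Its mean over the torus is $\sum_{m=1}^P\tau_{mk}\hat g_m$, which differs from (\ref{eq:target}) by at most $4^{k+1}(2/3)^P$. The Fourier coefficients of $W_k$, and hence those of $\Psi$, have moduli summing to at most $\bar W=8\cdot4^k(4/3)^P$.

\emph{2) Transient and frequency offsets.} Take $z=\cos(\omega_0t)$ and $\phi_j=\omega_jt$. Then $|u^t(\tau)-u_{z,\phi}(\tau)|$ is at most $2\bar u2^{-P}|\tau|$ for $-t\le\tau\le0$, and at most $\bar u$ for $\tau<-t$. By (\ref{eq:vb}) and multilinearity,
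\[
|y(t)-F(z,\phi)|\le2\chi\|u^t-u_{z,\phi}\|_*=O\big(2^{-P}+e^{-t/(2\beta)}\big).
\]
The average of this bound over the sampling instants is $O(2^{-P}+(1+1/T)/N_d)=O(2^{-P})$.

\emph{3) Aliasing and noise.} Let $\mathbf n$ be a nonzero integer vector, and let $\omega=(\omega_0,\ldots,\omega_{N_f})$. The triangular density gives $|\E e^{\ii\mathbf n^T\omega t}|\le\min\{1,4^{P+1}/t^2\}$. Since $|t_l-t_{l'}|\ge T|l-l'|$,
\[
\E\Big|\frac1{N_d}\sum_le^{\ii\mathbf n^T\omega t_l}\Big|^2\le\frac{1+8\cdot2^P/T}{N_d}\le8\cdot4^{-P}.
\]
By Minkowski's inequality, the average of $\Psi(\omega t_l)$ differs from the mean of $\Psi$ by at most $3\bar W2^{-P}$ in root mean square. The noise adds at most $\bar W\sigma/\sqrt{N_d}\le\bar W2^{-P}$.

The error in Part 2 is multiplied by at most $\bar W$. So the average in (\ref{eq:est}) differs from (\ref{eq:target}) by $O(4^k(2/3)^P)$ in root mean square. Multiplying by $(2N_f/\bar u)^k/k!$ completes the proof. \epf

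\pf{Lemma \ref{le:markov}}
If $w$ is empty or begins with $0$, then $\langle y,w\rangle=0$. Otherwise, write $w=10^{m_1}\cdots10^{m_k}$ and $q=\sum_jm_j$, so that $k+q\le L$.

\emph{1) The kernel near the origin.} Consider inputs with $|u|\le\bar u$ that are supported in $[-1/(8\beta),0]$. Iterating $\dot\varphi=f_0\varphi+uf_1\varphi$ expands $y(0)$ in iterated integrals with coefficients $\langle y,w\rangle$. By (\ref{eq:growth}) and $\|x\|_\infty\le1$, the remainder after $j$ iterations is at most $\beta4^{-j}$. Let $u_1,\ldots,u_k$ have non-overlapping supports in this interval, in increasing order. Extracting the part of the expansion that is linear in each of them gives
\begin{equation}
k!\,\cY_k(u_1,\ldots,u_k)=\int\sum_{\mathbf m}\langle y,10^{\mathbf m_1}\cdots10^{\mathbf m_k}\rangle\prod_{j=1}^k\frac{(\tau_{j+1}-\tau_j)^{\mathbf m_j}}{\mathbf m_j!}\,u_j(\tau_j)\,d\tau_j ,
\label{eq:kernel}
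\end{equation}
where $\tau_{k+1}=0$ and $\mathbf m$ runs over the nonnegative integer vectors. By (\ref{eq:growth}) and the multinomial theorem, the part of the kernel of degree $q'$ has modulus at most
\begin{equation}
\beta^{k+q'+1}\frac{(k+q')!}{q'!}|\tau_1|^{q'}\le\beta(2\beta)^kk!\,(2\beta|\tau_1|)^{q'} .
\label{eq:kb}
\end{equation}

\emph{2) Differences and extrapolation.} Let $\psi$ be the density of the mean of $J$ independent uniform variables on $[0,1]$. Put $h_0=1/(8\beta LM)$. For $0<h\le Mh_0$ and integers $0\le a_j\le m_j$, use the pulses
\[
u_j(\tau)=h^{-1}\psi\Big(\tau/h+\sum_{l\ge j}(1+a_l)\Big).
\]
They have unit mass and ordered supports in $[-hL,0]$. Define
\[
S(h)=h^{-q}\sum_{a_1,\ldots,a_k}\Big(\prod_j(-1)^{m_j-a_j}\binom{m_j}{a_j}\Big)k!\,\cY_k(u_1,\ldots,u_k).
\]
Increasing $a_j$ by one increases only the $j$-th gap $\tau_{j+1}-\tau_j$, and does so by $h$. Hence $S(h)$ is an average of mixed difference quotients of the kernel in (\ref{eq:kernel}), of orders $m_j$ in the gaps. The terms of degree below $q$ contribute zero, and those of degree $q$ contribute $\langle y,w\rangle$. By (\ref{eq:kb}),
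\[
S(h)=\langle y,w\rangle+\sum_{j\ge1}S_jh^j,\qquad|S_j|\le\beta(4\beta L)^L(2\beta L)^j .
\]
The combination $\sum_{l=1}^M(-1)^{l-1}\binom Ml S(lh_0)$ keeps the constant term and cancels the terms with $1\le j<M$. As $2\beta LMh_0=1/4$, it is within $M^{O(L)}2^{-M}$ of $\langle y,w\rangle$. It is a combination of values $\cY_k(u_1,\ldots,u_k)$ whose coefficients have moduli summing to at most $M^{O(L)}2^M$.

\emph{3) From pulses to sinusoids.} Note that $R=4J^2/h_0$. Each pulse $u$ used above satisfies $\|u\|_\infty\le J/h_0\le R$. Its Fourier transform satisfies
\[
|\hat u(j/J)|\le\min\big\{1,\,(R/(2|j|))^J\big\}.
\]
Put $\tilde u(\tau)=(2\pi J)^{-1}\sum_{|j|\le R}\hat u(j/J)e^{\ii j\tau/J}$. This is the truncated Fourier series of the extension of $u$ with period $2\pi J$. The moduli of its coefficients sum to at most $R$. The truncation error is at most $R2^{-J}$. The periodic extension agrees with $u$ on $(-2\pi J,0]$, so it differs from $u$ by at most $Re^{-\pi M}$ in $\|\cdot\|_*$. Thus $\|u-\tilde u\|_*\le2R4^{-M}$.

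By (\ref{eq:vb}), replacing each $u_j$ by $\tilde u_j$ changes $\cY_k$ by at most $2k(\chi R)^k4^{-M}=M^{O(L)}4^{-M}$. Expanding by multilinearity now gives a combination of the stated TFM values. Its error is at most $M^{O(L)}2^{-M}$, and the moduli of its coefficients sum to at most $M^{O(L)}2^M$. For large $\cc_4$, both factors $M^{O(L)}$ are at most $2^{M/2}$. \epf

\pf{Theorem \ref{th:main}}
Take $L$ and $\Lambda$ from Theorem \ref{th:det}, and let $\epsilon_0=\varepsilon\Lambda^{-\cc_2\Delta^2D^2}$. Both $L\log L$ and $\log(1/(\epsilon_0\delta))$ are $O(\Phi)$. We can therefore choose $M=O(\Phi)$ with $M\ge\cc_4L\log L$ and $2^{L+3-M}\le\delta\epsilon_0^2$. Then $N_f=L(2R+1)=O(\Phi^5)$ and $(8N_f/\bar u)^L=e^{O(M)}$. Choose $P=O(M)$ such that
\[
4^M\cc_3(8N_f/\bar u)^L(2/3)^P\le2^{-M/2}.
\]
Each nominal frequency is listed $L$ times, so each TFM value in Lemma \ref{le:markov} corresponds to a set $I$ of distinct indices. For large $\cc_5$, Theorem \ref{th:np} applies. Each estimated Markov parameter then has root mean square error at most $2^{1-M/2}$. There are fewer than $2^{L+1}$ words of length at most $L$. By Chebyshev's inequality, all errors are at most $\epsilon_0$ with probability at least $1-\delta$. On that event, Theorem \ref{th:det} gives the conclusion.

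There are $e^{O(M)}$ TFM values, each of which is an average over $N_d$ samples. The combinations of Lemma \ref{le:markov} and the parametric stage take $e^{O(\Phi)}$ operations on that event. The computation is stopped if it exceeds this budget. \epf

\pf{Theorem \ref{th:linear}}
Both lower bounds use the following observation. Suppose that, on a parameter cube in $\mathbb R^m$ of side $2\varepsilon$, there are at most $m-1$ continuous real functions whose values determine the output within $\rho$, for all admissible inputs and all times. By the Borsuk--Ulam theorem, these functions agree at two antipodal points of the boundary. The two points are at distance $2\varepsilon$, and their outputs differ by at most $2\rho$. By the chain rule, the Kullback--Leibler divergence between the two data distributions is at most $2N_d\rho^2/\sigma^2$, even for adaptive experiments. Accuracy $\varepsilon$ forces a total variation distance of at least $1/2$. Pinsker's inequality gives
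\begin{equation}
N_d\ge\sigma^2/(4\rho^2).
\label{eq:two}
\end{equation}

For a linear system, use the norm $|x|'=\sup_{t\ge0}e^{t/\beta}\|e^{At}x\|_\infty$. It lies between $\|x\|_\infty$ and $\beta\|x\|_\infty$. In the induced norm, $|A|'\le\beta$ and $|e^{hA}|'\le e^{-h/\beta}$. With $h=1/(4\beta^3)$ and $W=I+hA$,
\[
|W|'\le e^{-h/\beta}+h^2\beta^2\le1-\frac1{8\beta^4}.
\]
The impulse response is $\sum_kCW^kB\,e^{-t/h}(t/h)^k/k!$. Each scalar kernel in this sum has integral $h$, and $|CW^kB|\le\beta^3(1-1/(8\beta^4))^k$. So the $m-1$ numbers $CW^kB$, $k\le m-2$, determine the output within $2\beta^4(1-1/(8\beta^4))^{m-1}$. Now apply (\ref{eq:two}). \epf

\pf{Theorem \ref{th:lower}}
By Lemma \ref{le:volterra}, $|x_i|\le1/3$. Along the chain, $\dot x_i=-(a_i-x_i)x_i+x_{i-1}/8$ with $a_i-x_i>1/4$. Hence $\|x_i\|_\infty\le\|x_{i-1}\|_\infty/2$. The signal $\tilde u$ entering the first tree therefore has $\|\tilde u\|_\infty\le2^{-q}$. It does not depend on the unknown weights $\theta$.

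Regard the two trees as one system with input $\tilde u$ and state matrix $W-I$, where $\|W\|_\infty\le3/4$. Its convolution operator is $\mathcal K=\sum_{m\ge0}W^m\mathcal E^{m+1}$, where $\mathcal E$ is convolution with $e^{-t}$ and has norm $1$. Inserting this sum in the expansion from the proof of Lemma \ref{le:volterra} gives
\[
y=\sum_{\mathfrak t}c_{\mathfrak t}(\theta)\,\Psi_{\mathfrak t}(\tilde u).
\]
Here $\mathfrak t$ is an ordered binary tree with $k\ge1$ leaves, whose $2k-1$ vertices carry integer labels $m_v\ge0$. The coefficient $c_{\mathfrak t}$ is a real polynomial with $|c_{\mathfrak t}|\le(3/4)^{\sum m_v}$. The signal $\Psi_{\mathfrak t}(\tilde u)$ does not depend on $\theta$ and is bounded by $2^{-qk}$.

Put $|\mathfrak t|=qk+\sum_vm_v$, so that each term is at most $(3/4)^{|\mathfrak t|}$. For large $q$,
\[
\sum_{\mathfrak t}(3/4)^{|\mathfrak t|/2}\le\sum_{k\ge1}4^k8^{2k}(3/4)^{qk/2}\le1 .
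\]
This justifies the expansion. For any positive integer $K$, it also shows that the terms with $|\mathfrak t|>Kq$ sum to at most $(3/4)^{Kq/2}$. The number of other terms is at most
\[
4^K\binom{Kq+2K}{2K}\le\big(e(q+2)\big)^{2K}.
\]
Take $K=\lfloor(q-1)\log2/(2\log(e(q+2)))\rfloor$. Then fewer than $2^q$ coefficients determine the output within $(3/4)^{Kq/2}$. The parameter cube has dimension $2^q$ and side $1/8$, so (\ref{eq:two}) gives $N_d\ge\sigma^2(4/3)^{Kq}/4$. Finally, $Kq$ is of order $D^2/\log D$. \epf

\end{document}
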